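\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{C}}
\newcommand{\mumin}{\mu_{\min}}

\begin{document}

\title{\bf Exact false alarm laws for all-window detection, with application to Poisson-FOCuS and the H\"older norm of Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online detectors such as Poisson-FOCuS test every time window for a burst. Their state is a list of unbounded length, and their false alarm rates are usually found by simulation or asymptotic approximation. We show that, for independent and identically distributed increments and a threshold concave in the window length, the problem closes in two variables, time and cumulative sum: the renewal measure of the alarms obeys the forward equation of the unstopped process throughout the acceptance region. For Brownian motion this is the heat equation. Together with a first-passage condition and a decay condition at time zero, it determines the law of the alarm uniquely, for every nondecreasing concave threshold that is regularly varying at zero with index below $1/2$. This characterises the distribution of the H\"older norm of Brownian motion, of any order below $1/2$. For Poisson-FOCuS with a known constant background we obtain an exact series for the false alarm rate. If a minimum burst intensity is fixed, the probability of a false alarm within $n$ observations can be computed to error $\varepsilon$ in a number of arithmetic operations polynomial in the threshold, $\log n$ and $\log(1/\varepsilon)$.
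\end{abstract}

\section{Introduction}

A gamma ray burst trigger needs a threshold, and every false trigger costs a small satellite power and transmission time. The Poisson-FOCuS algorithm of \citet{Ward}, which builds on \citet{Romano}, makes it affordable to test every window of photon counts. Its threshold is stated as a $k$-sigma level for one window. An operator needs a different quantity, the rate at which \emph{some} window is significant when there is no burst. At one photon every $500$ microseconds, a week of data contains about $10^9$ photons, so a useful answer should not require stepping through the mission.

For a single CUSUM chart \citep{Page} the detector is a scalar Markov process. Its run length can be found from a linear system \citep{Brook,Lucas}, and for Brownian data there is an explicit transform \citep{Taylor}. Testing all windows gives the generalised likelihood ratio rule of \citet{Lorden}, whose state is a convex hull of the past. For this rule and the related scan statistics there are limit theorems as the threshold grows \citep{SV,KW}. The exact recursion of \citet{Kuriki} covers a fixed sample, at a cost that grows exponentially with the longest window.

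At high count rates the problem becomes a classical question about Brownian motion $W$: for a given function $g$, what is the probability that
\begin{equation}\label{eq:modulus}
|W_t-W_s|\le g(t-s)\quad\text{for all } 0\le s<t\le t_1?
\end{equation}
If $s$ is fixed at $0$, the answer is given by the heat equation with an absorbing boundary, or by the integral equation of \citet{Fortet}. With $s$ free and $g(t)=t^\alpha$, the question asks for the law of the H\"older norm of $W$. Its small ball asymptotics were studied by \citet{Baldi} and \citet{Kuelbs}, but we know of no exact characterisation of the law for any $0<\alpha<1/2$.

This paper gives one, and solves the calibration problem by the same idea. Restart the detector after each alarm, and run two copies that begin one observation apart. If the threshold is concave in the window length, the copies can disagree at time $n$ only when the whole window from $0$ to $n$ is significant. Hence the expected number of alarms, as a function of time and cumulative sum, evolves freely in the acceptance region.

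Our main result, Theorem~\ref{thm:bm}, applies to nondecreasing concave $g$ that are regularly varying at zero with index below $1/2$. It identifies the law of the time and position at which \eqref{eq:modulus} first fails as the unique solution, in a weighted $L^2$ class, of a problem for the heat equation in one space variable. This is a characterisation by a nonlinear equation and not a closed form. For Poisson-FOCuS with a known background we obtain an exact series for the false alarm rate, and explicit run length probabilities for unbinned data. With a minimum burst intensity the series converges geometrically, and the cost of calibration is polylogarithmic in the mission length.

The generating function behind these results has the form given by the cluster method of \citet{GJ} for words that avoid a set of patterns. What is added here is that concavity puts the two unknowns in that formula on complementary sets, which closes the equation. Complementary supports play a similar part in the Wiener--Hopf theory of random walks \citep{Spitzer} and in the approximation of \citet{PY} for hard spheres.

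Section~\ref{sec:model} sets out the detection rules. Section~\ref{sec:main} gives the exact equations for random walks and Brownian motion, and Section~\ref{sec:alg} uses them to calibrate Poisson-FOCuS. Section~\ref{sec:checks} compares them with cases that can be solved directly, and Section~\ref{sec:disc} discusses their limits. Proofs are in the Appendix.

\section{Modelling framework}\label{sec:model}

Let $X_1,X_2,\ldots$ be independent with common law $F$, and let $S_n=X_1+\cdots+X_n$. The window $(s,t]$ has length $\ell=t-s$ and total $x=S_t-S_s$. A \emph{concave rule} is one of the following.
\begin{itemize}
\item One-sided: the window is significant if $x>g(\ell)$, where $g$ is concave.
\item Two-sided: the window is significant if $|x|>g(\ell)$, where $g$ is concave, positive and nondecreasing.
\end{itemize}
The alarm time $T$ is the first $t$ for which some window inside $(0,t]$ is significant.

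\subsection{Poisson-FOCuS}

A window with observed count $a$ and expected background count $b$ has log-likelihood ratio
\[
\Lambda(a,b)=\sup_{\nu}\{a\log\nu-b(\nu-1)\}.
\]
Here and below $\nu$ ranges over the intensities with $\nu>1$ and $\nu\ge\mumin$, for a chosen $\mumin\ge1$. The window is significant if $\Lambda(a,b)>\kappa$, where $\kappa=k^2/2>0$. We write $\mu$ for the true intensity, so that $\mu=1$ means no burst.

For binned data, $X_t$ is Poisson with mean $\mu\lambda$. The rule is one-sided with
\[
g(\ell)=\inf_\nu\frac{\kappa+\lambda\ell(\nu-1)}{\log\nu},
\]
which is concave because it is an infimum of linear functions.

For time-to-arrival data, measure time in expected background counts. This removes any known variation of the background, and the gaps between photons are independent exponentials of rate $\mu$. A window of $\ell$ gaps with duration $b$ is significant if
\begin{equation}\label{eq:c}
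b<c_\ell:=\sup_\nu\frac{\ell\log\nu-\kappa}{\nu-1}.
\end{equation}
The sequence $c_\ell$ is convex, with $c_0=0$ and $c_1>0$. Taking $X_t$ to be minus the $t$th gap and $g=-c$ gives a one-sided concave rule. In both settings $\PP(T=1)>0$.

\subsection{Brownian data}

In continuous time we replace $S$ by a standard Brownian motion $W$, and $T$ is the infimum of the end points of significant windows. The acceptance region is
\[
\cA=\{(t,x):t>0,\ x<g(t)\}\quad\text{or}\quad \cA=\{(t,x):t>0,\ |x|<g(t)\}
\]
for the one-sided and two-sided rules respectively. Writing $g'$ for the right derivative, we assume that
\begin{equation}\label{eq:G}
g\text{ is positive, concave and nondecreasing, and }\ \lim_{t\downarrow0}\frac{tg'(t)}{g(t)}=\alpha\in[0,\tfrac12).
\end{equation}
For concave $g$, the limit says that $g$ is regularly varying at zero with index $\alpha$. Condition \eqref{eq:G} holds for $g(t)=t^\alpha$. It also holds, with $\alpha=0$, for any nondecreasing concave $g$ with $g(0+)>0$. This covers every finite bank of CUSUM charts for upward drifts, and the likelihood ratio rule for a drift $\theta\in(0,\theta_{\max}]$, for which $g(t)=\inf_\theta(\kappa/\theta+\theta t/2)$.

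\section{The alarm measure}\label{sec:main}

\subsection{Random walks}

A \emph{restarted detector} discards all past data after each alarm and carries on. The following statement holds for every data sequence.

\begin{proposition}\label{prop:couple}
For a concave rule, run one restarted detector on $X_1,X_2,\ldots$ and another on $X_2,X_3,\ldots$. If exactly one of them raises an alarm on receiving $X_n$, then the window $(0,n]$ is significant.
\end{proposition}

For the detector that starts at $X_1$, define
\[
A_n(dx)=\PP(T>n,\ S_n\in dx),\qquad U_n(dx)=\PP(\text{an alarm at }n,\ S_n\in dx),
\]
so that $A_0=\delta_0$ and $U_0=0$. Let $K_n=U_n-F*U_{n-1}$, and let $k_n=K_n(\R)$. The signed measure $K_n$ records how far the alarm measure is from evolving like the unstopped walk.

\begin{theorem}\label{thm:walk}
For a concave rule and any law $F$, the measure $K_n$ is concentrated on the totals that are significant at length $n$, and $A_n$ on those that are not. For $n\ge1$,
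\begin{equation}\label{eq:rec}
A_n+K_n=F*A_{n-1}-\sum_{j=1}^{n-1}K_j*A_{n-j}.
\end{equation}
Moreover $|k_n|\le\PP\{(0,n]\text{ is significant}\}$, and if $\PP(T=1)>0$ then
\begin{equation}\label{eq:arl}
\frac1{\E T}=\sum_{n=1}^\infty k_n .
\end{equation}
\end{theorem}

The right side of \eqref{eq:rec} involves only earlier times, and splitting it at the threshold gives both $A_n$ and $K_n$. The list of curves that the detector stores does not appear.

\subsection{Brownian motion}

In continuous time there is no first step from which to start an induction, and uniqueness becomes the main difficulty. Let $G(t,x)=(2\pi t)^{-1/2}e^{-x^2/2t}$, and let $*$ denote convolution in $(t,x)$. Call a function $f\ge0$ on $(0,\infty)\times\R$ \emph{admissible} if $\iint f\le1$ and, for some $\varepsilon>0$,
\begin{equation}\label{eq:adm}
\int_0^{t_1}\!\!\int_\R f(t,x)^2\,e^{\varepsilon g(t)^2/t}\,dx\,dt<\infty\quad\text{for all }t_1<\infty .
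\end{equation}

\begin{theorem}\label{thm:bm}
Consider the one-sided or two-sided rule for Brownian motion, with $g$ satisfying \eqref{eq:G}. Then $(T,W_T)$ has a density $f$. Up to null sets, $f$ is the only admissible function such that
\begin{itemize}
\item[(i)] $G*f=G$ almost everywhere outside $\cA$;
\item[(ii)] $U=f+f*f+f*f*f+\cdots$ satisfies $\partial_tU=\tfrac12\partial_x^2U$ in $\cA$, in the sense of distributions.
\end{itemize}
\end{theorem}

Condition (i) is of Fortet's type. It holds for every stopping time that occurs no later than the exit of $(t,W_t)$ from $\cA$. Condition (ii) selects the all-window alarm from among these. Some restriction at time zero is needed, because the minimum of $T$ and an independent exponential time also satisfies (i) and (ii).

The proof also shows how to approximate the solution. Apply \eqref{eq:rec} with Gaussian steps on a grid of mesh $2^{-j}$. The resulting alarm times decrease to $T$ as $j\to\infty$.

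Brownian scaling turns the theorem into a statement about the H\"older norm
\[
\|W\|_\alpha=\sup_{0\le s<t\le1}\frac{|W_t-W_s|}{(t-s)^\alpha}.
\]

\begin{corollary}\label{cor:holder}
Let $0\le\alpha<1/2$, and let $f$ be the unique admissible solution of (i) and (ii) for the region $|x|<t^\alpha$. Then for every $r>0$,
\[
\PP(\|W\|_\alpha\le r)=\int_{r^{-2/(1-2\alpha)}}^\infty\int_\R f(t,x)\,dx\,dt .
\]
\end{corollary}

\section{Algorithm and theoretical evaluation}\label{sec:alg}

We calibrate Poisson-FOCuS in three steps, for a truncation length $m$.
\begin{enumerate}
\item Compute $q_n=\PP(T>n)$ for $n\le m$, from \eqref{eq:rec} for binned data or from Proposition~\ref{prop:tta} for time-to-arrival data.
\item Compute $k_n=q_{n-1}-q_n-\sum_{j=1}^{n-1}k_jq_{n-j}$ for $n\le m$.
\item Report $k_1+\cdots+k_m$ as the false alarm rate. For a mission of length $n$, report the coefficient $p_n$ of $z^n$ in $(1-z+\sum_{j\le m}k_jz^j)^{-1}$ as the probability of no alarm.
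\end{enumerate}
Our costs count exact arithmetic operations on real numbers, with the thresholds and the required exponentials taken as given.

\subsection{Using time-to-arrival data}

For unbinned photons the recursion can be solved with polynomials.

\begin{proposition}\label{prop:tta}
For the rule \eqref{eq:c} with gaps of rate $\mu>0$,
\[
\PP(T>n)=\Phi_n(\mu):=e^{-\mu c_n}Q_n(\mu),
\]
where $Q_n$ is a polynomial. Starting from $\Phi_0=1$, put
\[
R_n=\Phi_{n-1}-\sum_{j=1}^{n-1}(R_j-\Phi_j)\,\Phi_{n-j}.
\]
Then, for $n\ge1$, $Q_n$ is the Taylor polynomial of degree $n-1$ of $e^{\mu c_n}R_n(\mu)$ at $\mu=0$, and $k_n=R_n(\mu)-\Phi_n(\mu)$.
\end{proposition}

The same polynomials give the false alarm law, at $\mu=1$, and the delay in detecting a sustained burst present from the start, at any $\mu>1$.

\subsection{Minimum $\mu$ value}

Suppose that $\mumin>1$, and put $\rho=(\mumin-1)/\log\mumin>1$. Let
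\[
\gamma=\lambda(\rho\log\rho-\rho+1)\qquad\text{or}\qquad \gamma=\log\rho-1+1/\rho
\]
for binned and time-to-arrival data respectively. In both cases $\gamma>0$.

\begin{theorem}\label{thm:mission}
If $\mumin>1$ and there is no burst, then
\[
\Big|\frac1{\E T}-\sum_{j=1}^mk_j\Big|\le\frac{e^{-\gamma m}}{\gamma},\qquad
|\PP(T>n)-p_n|\le\frac{2n\,e^{-\gamma m}}{\gamma},
\]
the second bound holding whenever its right side is at most $1$. For fixed $\lambda$ and $\mumin$, both $1/\E T$ and $\PP(T>n)$ can be computed to absolute error $\varepsilon$ in a number of operations polynomial in $\kappa$, $\log n$ and $\log(1/\varepsilon)$.
\end{theorem}

\subsection{No minimum $\mu$ value}

When $\mumin=1$ the probability that a long window is significant no longer decays geometrically. Averaging the partial sums of \eqref{eq:arl} still gives a guaranteed error. Let
\[
r_m=\frac1m\sum_{n=1}^m(k_1+\cdots+k_n).
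\]

\begin{proposition}\label{prop:nomin}
For binned data with $\mumin=1$ and no burst,
\[
0\le1-r_m\,\E T\le C_\lambda\,(1+\kappa)^{9/2}\,\frac{(1+\log m)^2}{m},
\]
where $C_\lambda$ depends only on $\lambda$. For fixed $\lambda$, the false alarm rate can therefore be computed to relative error $\varepsilon$ in a number of operations polynomial in $\kappa$ and $1/\varepsilon$.
\end{proposition}

\section{Comparison with solvable cases}\label{sec:checks}

Take the one-sided Brownian rule with constant $g=h$, which is a CUSUM chart. For $q>0$ and $w=\sqrt{2q}$, the formula of \citet{Taylor} gives
\[
\E\, e^{-qT+\theta W_T}=\frac{we^{\theta h}}{w\cosh wh+\theta\sinh wh}.
\]
The transform of $U$ is therefore
\[
\frac{we^{\theta h}}{w\cosh wh+\theta\sinh wh-we^{\theta h}}.
\]
By Rouch\'e's theorem the denominator has exactly one zero with negative real part, and substitution shows that it is $\theta=-w$. Inverting in $\theta$, the Laplace transform of $U$ in time is a multiple of $e^{wx}$ on $x<h$. This agrees with condition (ii).

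For time-to-arrival data, put $d_n=c_n-nc_1$. Proposition~\ref{prop:tta} gives
\[
Q_1=1,\qquad Q_2=1+d_2\mu,\qquad Q_3=1+d_3\mu+(\tfrac12d_3^2-d_2^2)\mu^2 .
\]
To check $Q_3$, subtract $c_1$ from each of three gaps and fix their sum at $y\ge d_3$. The possible values form a triangle of area $y^2/2$. The two windows of length two remove two corners of area $d_2^2/2$ each, which do not overlap because $d_3\ge2d_2$. Thus
\[
\PP(T>3)=e^{-3\mu c_1}\int_{d_3}^\infty\mu^3e^{-\mu y}(\tfrac12y^2-d_2^2)\,dy=e^{-\mu c_3}Q_3(\mu).
\]

\section{Discussion}\label{sec:disc}

Testing every window appears to make a detector harder to analyse, but it is what supplies the concavity used here. Our argument does not cover a grid of window lengths, a hard cap on the window length, or multivariate data. We have also assumed that the background is known.

Theorem~\ref{thm:bm} stops short of $\alpha=1/2$, and so does not cover the multiscale statistic of \citet{DS}. The derivation of (i) and (ii), read as statements about measures, uses only $T>0$ in place of the limit in \eqref{eq:G}. Uniqueness at the critical index remains open. The small ball constant for the H\"older norm is the exponential decay rate in $t$ of the tail of $f$, and we have not found it in closed form. Finally, the bounds in Section~\ref{sec:alg} are conservative, and we have not studied the recursions in floating point arithmetic.

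\appendix

\section{Derivation of the random walk equation}

\begin{proof}[Proof of Proposition~\ref{prop:couple}]
If $n=1$, only the first detector can raise an alarm, and then $(0,1]$ is significant. Assume that $n\ge2$.

Let $e(s)>s$ be the first $t$ such that some window inside $(s,t]$ is significant, with $e(s)=\infty$ if there is none and $e(\infty)=\infty$. The map $e$ is nondecreasing. Put $t_0=0$, $t_1=1$ and $t_{j+2}=e(t_j)$. Since $t_0\le t_1\le t_2$, the sequence is nondecreasing. The first detector has alarms at $t_2,t_4,\ldots$ and the second at $t_3,t_5,\ldots$, so $n=t_J$ for some $J\ge2$.

Suppose that $t_j=t_{j+1}$ for some $1\le j\le J$. Then $t_{j+2i}=t_{j+2i+1}$ for all $i\ge0$, so $n$ equals $t_{J-1}$ or $t_{J+1}$. As $n\ne t_1$, both detectors raise an alarm at $n$, contrary to assumption. Hence $t_0<t_1<\cdots<t_{J+1}$.

For $0\le i\le J-2$, let $I_i=(s_i,t_{i+2}]$ be the shortest significant window ending at $t_{i+2}$. We have $s_i\ge t_i$ because $e(t_i)=t_{i+2}$, and $s_i<t_{i+1}$ because $e(t_{i+1})>t_{i+2}$. In particular $s_0=0$. No proper subwindow of $I_i$ is significant. For $i\ge1$,
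\[
s_{i-1}<s_i<t_{i+1}<t_{i+2},
\]
so the overlap $O_i=I_{i-1}\cap I_i=(s_i,t_{i+1}]$ is a nonempty proper subwindow of both.

Write $x(I)$ and $|I|$ for the total and length of a window $I$. In the two-sided case all the $x(I_i)$ have the same sign. Indeed, let $I$ be either $I_{i-1}$ or $I_i$, and suppose that $x(I)>g(|I|)$. The window $I\setminus O_i$ is not significant, so
\[
x(O_i)>g(|I|)-g(|I|-|O_i|)\ge0 .
\]
In the same way $x(I)<-g(|I|)$ gives $x(O_i)<0$. By symmetry we may therefore assume, for either type of rule, that $x(I_i)>g(|I_i|)$ for all $i$.

Let $H_i=(0,t_{i+2}]$. We show by induction that $x(H_i)>g(|H_i|)$. This holds for $H_0=I_0$. The windows $H_{i-1}$ and $I_i$ have union $H_i$ and intersection $O_i$, so
\[
x(H_i)=x(H_{i-1})+x(I_i)-x(O_i)>g(|H_{i-1}|)+g(|I_i|)-g(|O_i|)\ge g(|H_i|),
\]
where the last step is concavity. Finally, $H_{J-2}=(0,n]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
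Let $Z_n$ and $Z_n'$ be the indicators of an alarm at $n$ for the two detectors of Proposition~\ref{prop:couple}. The second detector does not use $X_1$, so $\E[Z_n';S_n\in dx]=(F*U_{n-1})(dx)$. Thus
\[
K_n(dx)=\E[Z_n-Z_n';\,S_n\in dx].
\]
Proposition~\ref{prop:couple} gives the support of $K_n$ and the bound on $|k_n|$. The support of $A_n$ follows from the definition of $T$.

Decomposing at the last alarm gives $F^{*n}=A_n+\sum_{j=1}^nU_j*A_{n-j}$. In formal power series in $z$, with convolution as the product, this reads $(1-zF)^{-1}=(1+U)A$. Since $K=(1-zF)U$, we obtain
\begin{equation}\label{eq:gf}
(1-zF+K)\,A=1,
\end{equation}
and the coefficient of $z^n$ is \eqref{eq:rec}.

The sum $k_1+\cdots+k_m$ telescopes to $U_m(\R)$, the probability of an alarm at $m$. The alarms form a renewal process, which is aperiodic and has finite mean if $\PP(T=1)>0$. By the renewal theorem \citep[Chapter XIII]{Feller}, $U_m(\R)\to1/\E T$.
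\end{proof}

\section{The Brownian alarm law solves the equations}

Put $\psi(t)=g(t)/\sqrt t$ and $\beta=\frac12-\alpha>0$. By \eqref{eq:G}, for small $t$,
\[
(\psi^2)'=\frac{g^2}{t^2}\Big(\frac{2tg'}{g}-1\Big)\le-\beta\,\frac{g^2}{t^2}=-\beta\,\frac{\psi^2}{t}.
\]
So $\psi$ is decreasing near zero, and there are constants $c_*>0$ and $C$ such that for small $t$,
\begin{equation}\label{eq:psi}
\psi(t)^2\ge c_*t^{-\beta},\qquad \int_t^1\frac{g(s)^2}{s^2}\,ds\le\frac{\psi(t)^2}{\beta}+C .
\end{equation}
Brownian motion is locally H\"older of every order below $1/2$, so $T>0$ almost surely. Also $T<\infty$, because some unit increment exceeds $g(1)$. For the moment let $f$ denote the law of $(T,W_T)$.

\subsection{Conditions (i) and (ii)}

By the strong Markov property, $G-G*f$ is the density of $W_t$ on the event $\{T>t\}$. On that event the window $(0,t]$ is not significant. This proves (i).

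For (ii), let $\delta=2^{-j}$ and let $T_\delta$ be the alarm time when only windows with end points in $\delta\mathbb N$ are tested. Significance is a strict inequality between continuous functions, so $T_\delta\downarrow T$ as $j\to\infty$. Hence the law $f_\delta$ of $(T_\delta,W_{T_\delta})$ converges weakly to $f$. Let $U^\delta=\sum_{i\ge1}f_\delta^{*i}$. For any $\phi\in C_c^\infty(\cA)$, Theorem~\ref{thm:walk} gives
\[
\int\frac{\E\,\phi(t+\delta,x+W_\delta)-\phi(t,x)}{\delta}\,U^\delta(dt,dx)=0 .
\]
The integrand vanishes for $t$ beyond some fixed $t_1$, and converges uniformly to $(\partial_t+\frac12\partial_x^2)\phi$. Each $f_\delta^{*i}$ converges weakly to $f^{*i}$. Its mass on $t\le t_1$ is at most $e^{t_1}(\E e^{-T})^i$, which is summable in $i$. Letting $j\to\infty$ gives $\int(\partial_t+\frac12\partial_x^2)\phi\,dU=0$, which is (ii).

\subsection{Admissibility}

We bound $f$ by comparing with CUSUM charts. Let $\bar g\ge g$ be the minimum of finitely many tangent lines $h_i+c_i\ell$ to $g$. Here $c_i\ge0$, and $h_i>0$ because \eqref{eq:G} prevents $g$ from being linear through the origin. Let $J_i$ be the interval of lengths on which line $i$ attains the minimum, and let $\bar T$ be the alarm time for $\bar g$.

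At time $\bar T$ some window $(s,\bar T]$ meets the threshold with equality. By symmetry it is enough to treat the case $W_{\bar T}-W_s=\bar g(\ell)$, where $\ell=\bar T-s\in J_i$. Put $Y_t=W_t-c_it$. Every increment of $Y$ inside $[0,\bar T]$ is at most $h_i$, with equality for $(s,\bar T]$. Almost surely, then, $s$ is the start of an excursion of $Y$ above its running minimum, and this excursion first reaches height $h_i$ after time $\ell$.

By the compensation formula for excursions \citep[Chapter XII]{RY}, the intensity of such excursions with $s\in ds$, $W_s\in dy$ and $\ell\in d\ell$ is $\pi_i(s,y)\,n_i(\ell)\,ds\,dy\,d\ell$, where
\[
\pi_i(s,y)=\frac{(c_is-y)_+}{s}\,G(s,y),\qquad
n_i(\ell)=e^{-c_ih_i-c_i^2\ell/2}\,h_i^{-3}\,p(\ell/h_i^2).
\]
The first factor is the first-passage density of $Y$ to the level $y-c_is<0$. In the second, the exponential is the Girsanov factor. Driftless excursions reach $h_i$ at rate $1/h_i$, and until then they follow a three-dimensional Bessel process. So $p$ is the density of the time that this process takes to go from $0$ to $1$. It has the two expansions \citep{BPY}
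\[
p(u)=\sqrt{\frac2\pi}\sum_{j\ge0}\frac{(2j+1)^2-u}{u^{5/2}}\,e^{-(2j+1)^2/2u}
=\sum_{j\ge1}(-1)^{j+1}\pi^2j^2e^{-\pi^2j^2u/2}.
\]
Using the first for $u\le1$ and the second for $u\ge1$ gives $p(u)\le Cu^{-5/2}e^{-1/2u}$. Therefore, for $\ell\in J_i$,
\[
n_i(\ell)\le C\,\bar g(\ell)^2\,\ell^{-5/2}e^{-\bar g(\ell)^2/2\ell},\qquad c_i\le\bar g(\ell)/\ell .
\]
Also $\|\pi_i(s,\cdot)\|_{L^2(\R)}\le C(c_is^{-1/4}+s^{-3/4})$.

It follows that $(\bar T,W_{\bar T})$ has a density $\bar f$, and by Minkowski's inequality, for $t\le t_1$,
\begin{align*}
\|\bar f(t,\cdot)\|_{L^2(\R)}
&\le2\sum_i\int_{J_i\cap(0,t)}n_i(\ell)\,\|\pi_i(t-\ell,\cdot)\|_{L^2(\R)}\,d\ell\\
&\le C_{t_1}\sup_{0<\ell\le t}\ell^{-2}e^{-\psi(\ell)^2/3}.
\end{align*}
The last step uses $\bar g\ge g$ and the integrability of $s^{-3/4}$ at zero, and $C_{t_1}$ does not depend on $\bar g$. By \eqref{eq:psi} and the monotonicity of $\psi$ near zero, the bound is at most $C_{t_1}'e^{-\psi(t)^2/4}$.

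Now take tangents at more and more points of a dense sequence. Then $\bar g\downarrow g$ and $\bar T\downarrow T$, so $\bar f$ converges weakly to $f$. The integrals in \eqref{eq:adm} for $\bar f$, with $\varepsilon=1/2$, are bounded uniformly. By weak compactness in $L^2$, the limit $f$ has a density satisfying the same bound.

\section{Uniqueness}

The difference of two solutions satisfies a linear problem with a small convolution term. We first solve that problem for a straight boundary, and then straighten $g$.

\subsection{A straight boundary}

Fix $c\in[0,1]$, $\sigma>0$ and $\tau_1\in\R$. Let $L_c=\partial_\tau-c\partial_y-\frac12\partial_y^2$, and
\[
\|u\|^2=\int_{-\infty}^{\tau_1}\!\int_\R e^{-2\sigma\tau}u^2\,dy\,d\tau .
\]

\begin{lemma}\label{lem:flat}
Let $u,z,e,e_0,e_1$ have finite norm and vanish for $y>0$. Suppose that, for $\tau<\tau_1$,
\[
L_cu=e_0+\partial_ye_1\ \text{ on }y<0,\qquad L_cz=u+e\ \text{ on }y\in\R .
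\]
Then $\|u\|\le C(\|e\|+\|e_0\|+\|e_1\|)$, where $C$ depends only on $c$ and $\sigma$.
\end{lemma}

\begin{proof}
First suppose that $\tau_1=\infty$. Take Laplace transforms in $\tau$ on the line $\operatorname{Re}q=\sigma$, and put $s=\sqrt{c^2+2q}$, so that $\operatorname{Re}s>c$. Let $\hat u_1$ be the $L^2(\R)$ solution of
\[
(q-c\partial_y-\tfrac12\partial_y^2)\hat u_1=\hat e_0+\partial_y\hat e_1 .
\]
The symbol of this operator has real part $\sigma+\xi^2/2$, so $\|\hat u_1\|_2\le C(\|\hat e_0\|_2+\|\hat e_1\|_2)$. On $y<0$ the difference $\hat u-\hat u_1$ is a square integrable solution of the homogeneous equation. Hence
\[
\hat u=\hat u_1+B\,e^{(s-c)y}\qquad(y<0)
\]
for a constant $B=B(q)$.

The function $\hat z$ lies in $H^2(\R)$ and vanishes for $y>0$, so $\hat z(0)=\hat z'(0)=0$. Multiply its equation by $e^{(s+c)y}$, which solves the adjoint equation, and integrate over $y<0$. This gives $\int_{-\infty}^0(\hat u+\hat e)e^{(s+c)y}dy=0$, that is,
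\[
B=-2s\int_{-\infty}^0(\hat u_1+\hat e)\,e^{(s+c)y}\,dy .
\]
By the Cauchy--Schwarz inequality,
\[
\|Be^{(s-c)y}\|_{L^2(y<0)}^2\le\frac{|s|^2}{(\operatorname{Re}s)^2-c^2}\,\|\hat u_1+\hat e\|_2^2 .
\]
We have $2(\operatorname{Re}s)^2=|s|^2+c^2+2\operatorname{Re}q$ and $|s|^2\ge c^2+2\sigma$, so the fraction is at most $2+c^2/\sigma$. Plancherel's theorem gives the result when $\tau_1=\infty$.

The operator taking $(\hat e,\hat e_0,\hat e_1)$ to $\hat u$ in these formulas is analytic and uniformly bounded on $\operatorname{Re}q\ge\sigma$. By the Paley--Wiener theorem it is causal: $u$ up to any time depends only on the data up to that time. For finite $\tau_1$, multiply $u$ and $z$ by a smooth function of $\tau$ that equals $1$ before $\tau_1-\delta$ and vanishes near $\tau_1$ and afterwards. This changes the data only after $\tau_1-\delta$. Causality gives the estimate on $\tau<\tau_1-\delta$, and we let $\delta\to0$.
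\end{proof}

\subsection{Proof of uniqueness in Theorem~\ref{thm:bm}}

Write $L=\partial_t-\frac12\partial_x^2$. Let $f$ and $\tilde f$ be admissible solutions of (i) and (ii), with renewal sums $U$ and $\tilde U$. Since $\iint e^{-t}f<1$, and likewise for $\tilde f$, these sums have finite mass on bounded time intervals. Put
\[
h=f-\tilde f,\qquad v=G*h,\qquad u=U-\tilde U .
\]
The identities $U=f+f*U$ and $\tilde U=\tilde f+\tilde f*\tilde U$ give
\begin{equation}\label{eq:diff}
u=h+\phi,\qquad \phi=\Xi*h,\qquad \Xi=U+\tilde U+U*\tilde U .
\end{equation}
By (ii), $Lu=0$ in $\cA$, so $u$ is smooth there. By (i), $v=0$ outside $\cA$. As $Lv=h$, we also have $h=0$ outside $\cA$.

Suppose that $h=0$ for $t<t_0$, where $t_0\ge0$. It is enough to find $t_1>t_0$ such that $h=0$ for $t<t_1$.

\medskip\noindent\emph{Step 1: the norm.}
We choose constants $c,\sigma$, a nonincreasing scale $m(t)$, and a new time $\tau(t)$ with $\tau'=m^2$. For a function on $(0,t_1)\times\R$, set
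\[
\|u\|^2=\int_0^{t_1}\!\!\int_\R w(t)^2u^2\,dx\,dt,\qquad w=m^{3/2}e^{-\sigma\tau},
\]
and put
\[
\eta=\sup_{t_0/2<t<t_1}\max\Big\{\Big|c-\frac{g'}{m}\Big|,\ \frac{|m'|}{m^3},\ \frac1{mg}\Big\}.
\]

If $t_0=0$, take $m=g/t$, $c=\alpha$ and $\tau(t)=-\int_t^1m^2$. Then $mg=\psi^2$ and $|m'|/m^3\le\psi^{-2}$, so $\eta\to0$ as $t_1\to0$. By \eqref{eq:psi}, $\tau\to-\infty$ as $t\to0$. Also $\log m=o(\psi^2)$ and $|\tau|\le\psi^2/\beta+C$. We may therefore fix $\sigma>0$ so small that \eqref{eq:adm} gives $\|h\|<\infty$.

If $t_0>0$, take $m$ to be a constant $M$, with $c=0$, $\sigma=1$ and $\tau=M^2t$. Then $\eta\to0$ as $M\to\infty$, uniformly in $t_1\le t_0+1$. The functions $h,v,u,\phi$ vanish for $t<t_0$, and we extend them by zero to all earlier $\tau$.

In both cases $w$ is nonincreasing, so Minkowski's inequality gives
\begin{equation}\label{eq:small}
\|\phi\|\le\Xi\big((0,t_1-t_0)\times\R\big)\,\|h\| .
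\end{equation}
In particular $\|u\|<\infty$. From here on, $C$ denotes constants that depend only on $c$ and $\sigma$, and we assume that $\eta\le1$.

\medskip\noindent\emph{Step 2: estimates on the whole line.}
If $\|p\|<\infty$ and $Lp=m^2F_0+m\,\partial_xF_1$ on $(0,t_1)\times\R$, then
\begin{equation}\label{eq:energy}
\|p\|+\|p_x/m\|\le C(\|F_0\|+\|F_1\|),
\end{equation}
provided that $p=0$ for $t<t_0$. To see this, put $\omega=w^2/m^2$, so that $\omega'\le-2\sigma m^2\omega$. The usual energy identity for the heat equation gives
\[
\frac12\frac{d}{dt}\Big(\omega\!\int p^2\Big)+\sigma w^2\!\int p^2+\frac{w^2}2\!\int\frac{p_x^2}{m^2}
\le w^2\!\int\Big(F_0\,p-F_1\frac{p_x}{m}\Big).
\]
Apply Young's inequality on the right and integrate in time. There is no initial term. When $t_0=0$, this is because $\int(\omega\int p^2)\,d\tau=\|p\|^2$ is finite while $\tau\to-\infty$, so $\omega\int p^2$ tends to zero along a sequence of times.

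Now let $z=m^2v$. As $m$ is nonincreasing and the heat semigroup contracts $L^2(\R)$,
\[
m(t)^{5/2}\|v(t,\cdot)\|_2\le\int_0^tm(s)^{1/2}\|h(s,\cdot)\|_2\,d\tau(s).
\]
Young's convolution inequality in $\tau$ then gives $\|z\|\le\|h\|/\sigma$. Since $Lz=m^2\{h+2(m'/m^3)z\}$, the estimate \eqref{eq:energy} yields
\begin{equation}\label{eq:z}
\|z\|+\|z_x/m\|\le C\|h\| .
\end{equation}

\medskip\noindent\emph{Step 3: the boundary layer.}
Near the upper boundary use the coordinates $\tau$ and $y=m(t)\{x-g(t)\}$. The change of variables is locally Lipschitz in $t$ and linear in $x$. We have $d\tau\,dy=m^3dt\,dx$, so the norm becomes that of Lemma~\ref{lem:flat}. Also
\[
L=m^2(L_c+b\,\partial_y),\qquad b=c-\frac{g'}{m}+\frac{m'}{m^3}\,y .
\]
Take $R\ge1$, assume that $\eta<1/(2R)$, and put $\vartheta=\eta R+1/R$. Let $\chi(y)$ be smooth, with values in $[0,1]$, equal to $0$ for $y\le-2R$ and to $1$ for $y\ge-R$, and with $|\chi'|+|\chi''|\le C/R$. On $-2R\le y\le0$ we have $|b|+|b_y|\le C\vartheta$. This layer lies in $x>0$, because $mg>2R$.

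For $y<0$, the equation $Lu=0$ gives
\begin{equation}\label{eq:comm}
(L_c+b\,\partial_y)(\chi u)=\{(b-c)\chi'+\tfrac12\chi''\}u-\partial_y(\chi'u).
\end{equation}
Write $b\,\partial_y(\chi u)=\partial_y(b\chi u)-b_y\chi u$. Then $u_+=\chi u\,1_{\{y<0\}}$ satisfies
\[
L_cu_+=e_0+\partial_ye_1\ \text{ on }y<0,\qquad |e_0|+|e_1|\le C\vartheta|u| .
\]
The function $z$ vanishes for $y>0$, and its equation holds on the whole line. So
\[
L_c(\chi z)=\chi h+2\frac{m'}{m^3}\chi z-b\chi z_y-c\chi'z-\chi'z_y-\tfrac12\chi''z .
\]
By \eqref{eq:diff} and \eqref{eq:z}, the right side equals $u_++e$, where $e$ vanishes for $y>0$ and $\|e\|\le\|\phi\|+C\vartheta\|h\|$. Lemma~\ref{lem:flat} gives
\[
\|u_+\|\le C\|\phi\|+C\vartheta(\|h\|+\|u\|).
\]
For the two-sided rule, reflection gives the same bound for the corresponding function $u_-$ at the lower boundary. For the one-sided rule put $u_-=0$.

\medskip\noindent\emph{Step 4: conclusion.}
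The remainder $p=u1_{\cA}-u_+-u_-$ vanishes near the boundary of $\cA$. By \eqref{eq:comm}, it satisfies $Lp=m^2F_0+m\,\partial_xF_1$ on the whole line with $|F_0|+|F_1|\le C|u|/R$. So \eqref{eq:energy} gives $\|p\|\le C\vartheta\|u\|$.

Now $h=(u-\phi)1_{\cA}$ and $\|u\|\le\|h\|+\|\phi\|$. Adding the bounds for $p$, $u_+$ and $u_-$ gives
\[
\|h\|\le C\|\phi\|+C\vartheta\|h\| .
\]
Choose $R$ large and then $\eta$ small, so that $C\vartheta\le1/2$. Then $\|h\|\le2C\|\phi\|$, and this remains true if $t_1$ is decreased. The mass of $\Xi$ in \eqref{eq:small} tends to zero as $t_1\downarrow t_0$. For $t_1$ close enough to $t_0$ we obtain $\|h\|\le\frac12\|h\|$, so $h=0$ for $t<t_1$. This completes the proof of Theorem~\ref{thm:bm}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
For $g(t)=t^\alpha$, the event $\{T\ge t\}$ says that the H\"older norm of $W$ on $[0,t]$ is at most $1$. That norm has the law of $t^{1/2-\alpha}\|W\|_\alpha$. Take $t=r^{-2/(1-2\alpha)}$.
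\end{proof}

\section{Calibration of Poisson-FOCuS}

\begin{proof}[Proof of Proposition~\ref{prop:tta}]
Index $A_n$ and $K_n$ by the total duration $b$. The joint density of $n$ gaps is $\mu^ne^{-\mu b}$. So these measures have densities $\mu^ne^{-\mu b}\mathsf a_n(b)$ and $\mu^ne^{-\mu b}\mathsf k_n(b)$, where $\mathsf a_n$ and $\mathsf k_n$ are locally bounded and do not depend on $\mu$. By Theorem~\ref{thm:walk}, $\mathsf a_n$ vanishes below $c_n$ and $\mathsf k_n$ vanishes above $c_n$. We have $\mathsf a_1=1$ on $[c_1,\infty)$. For $n\ge2$ and $b\ge c_n$, equation \eqref{eq:rec} reads
\[
\mathsf a_n(b)=\int_{c_{n-1}}^b\mathsf a_{n-1}(y)\,dy-\sum_{j=1}^{n-1}\int_0^{c_j}\mathsf k_j(y)\,\mathsf a_{n-j}(b-y)\,dy .
\]
Convexity and $c_0=0$ give $c_n\ge c_j+c_{n-j}$, so $b-y\ge c_{n-j}$ in the last integral. By induction, $\mathsf a_n$ is a polynomial of degree at most $n-1$ on $[c_n,\infty)$. Integrating, the mass of $A_n$ is $e^{-\mu c_n}Q_n(\mu)$, with $Q_n$ of degree at most $n-1$.

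The mass $k_n$ is $\mu^n$ times an entire function of $\mu$, because $\mathsf k_n$ has bounded support. Taking masses in \eqref{eq:rec} gives $\Phi_n+k_n=R_n$ by induction. Thus $e^{\mu c_n}R_n=Q_n+O(\mu^n)$ as $\mu\to0$, which identifies $Q_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mission}]
The function $(\nu-1)/\log\nu$ is increasing, so a significant window has $a>\rho b$. Chernoff's bound for the Poisson or gamma distribution, together with Theorem~\ref{thm:walk}, gives $|k_j|\le e^{-\gamma j}$. Hence $\sum_{j>m}|k_j|\le e^{-\gamma m}/\gamma$, and the first bound follows from \eqref{eq:arl}.

Let $q(z)$ and $p(z)$ be the generating functions of $q_n=\PP(T>n)$ and $p_n$, and let $D(z)=\sum_{j>m}k_jz^j$. Taking masses in \eqref{eq:gf} gives $1/q-1/p=D$, so $p-q=p\,Dq$. The coefficients of $Dq$ up to order $n$ have absolute sum at most $\zeta=ne^{-\gamma m}/\gamma$. If $\zeta\le1/2$, then
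\[
\max_{j\le n}|p_j|\le1+\zeta\max_{j\le n}|p_j|,
\]
so this maximum is at most $2$, and $|p_n-q_n|\le2\zeta$.

For the cost, it is enough to take $m=O(1+\log n+\log(1/\varepsilon))$. For binned data, $A_1,\ldots,A_m$ are supported on $\{0,\ldots,M\}$, where $M=\lfloor g(m)\rfloor=O(\kappa+m)$. Counts are nonnegative, so \eqref{eq:rec} needs each $K_j$ only on this set, and costs $O(m^2(M+1)^2)$ operations. For time-to-arrival data, Proposition~\ref{prop:tta} needs $O(m^2)$ products of power series truncated at order $m$, which cost $O(m^4)$ in total. Finally, $p_n$ obeys a linear recurrence of order $m$ with constant coefficients, and can be found by repeated squaring in $O(m^2\log n)$ operations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nomin}]
Let $N(s,t)$ be the number of alarms up to time $t$ of the detector restarted from $s$. Then $r_m=\E N(0,m)/m$, and $r_m\to1/\E T$. The restarted detector always takes the significant window that ends first, so $N(s,t)$ is the largest number of disjoint significant windows inside $(s,t]$. Hence
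\[
N(0,2m)-N(0,m)-N(m,2m)\in\{0,1\},
\]
and it equals $1$ only if some significant window inside $(0,2m]$ contains both $m$ and $m+1$. Let $P_m$ be the probability of such a window. Then $0\le r_{2m}-r_m\le P_m/2m$, and so
\begin{equation}\label{eq:dyadic}
0\le\frac1{\E T}-r_m\le\sum_{j\ge0}\frac{P_{2^jm}}{2^{j+1}m}.
\end{equation}

The function $\Lambda$ is subadditive. Therefore $P_m\le\PP(Y+Y'>\kappa)$, where $Y$ and $Y'$ are independent copies of $\max_{t\le m}\Lambda(S_t,\lambda t)$. We bound the tail of $Y$ by the peeling argument of \citet{GC}. Its key step is the domination of a window test by a CUSUM chart, as in \citet{Ward}.

Let $0<y\le\kappa$ and $\omega=1+1/\kappa$. Cover $[1,m]$ by at most $1+(\kappa+1)\log m$ blocks $[\omega^i,\omega^{i+1})$. For block $i$ choose $\nu>1$ with $\lambda\omega^{i+1}(\nu\log\nu-\nu+1)=y$. If $t$ is in this block and $\Lambda(S_t,\lambda t)>y$, then $S_t>\nu\lambda t$, and so
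\[
S_t\log\nu-\lambda t(\nu-1)>y/\omega\ge y-1 .
\]
The exponential of the left side is a martingale with mean one. By the maximal inequality,
\[
\PP(Y>y)\le Be^{-y},\qquad B=e\{1+(\kappa+1)\log m\}.
\]
Conditioning on $Y'$ gives
\[
P_m\le Be^{-\kappa}\,\E e^{\min(Y',\kappa)}\le B^2(1+\kappa)e^{-\kappa}.
\]
So the right side of \eqref{eq:dyadic} is at most $C(1+\kappa)^3(1+\log m)^2e^{-\kappa}/m$.

It remains to bound $\E T$. Let $a$ be the least integer with $\Lambda(a,\lambda)>\kappa$. Then $\lambda<a\le e^2\lambda+\kappa+1$, and $\Lambda(a,\lambda)\le\kappa+\log(a/\lambda)$. Using $a!\le e\,a^{a+1/2}e^{-a}$,
\[
\frac1{\E T}\ge\PP(X_1=a)\ge\frac{e^{-\Lambda(a,\lambda)}}{e\sqrt a}\ge\frac{\lambda\,e^{-\kappa-1}}{(e^2\lambda+\kappa+1)^{3/2}} .
\]
Multiplying \eqref{eq:dyadic} by $\E T$ gives the stated bound. The cost of computing $k_1,\ldots,k_m$ is as in the previous proof.
\end{proof}

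\end{document}
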